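# A short proof of the fault detection and isolation conditions for linear structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the fault detection and isolation (FDI) problem, without a stability requirement, for systems described by zero/nonzero/arbitrary pattern matrices. Jia, Trentelman and Camlibel showed that the problem is solvable for every system with the given patterns if the fault indices are finite and an associated pattern matrix has full column rank, or its graph is colorable. We prove this theorem directly from the definition of solvability, together with their criterion for a single system and their necessary condition. A classical observer gain replaces the theory of conditioned invariant subspaces, and no external result is needed. As a supplement, we give a less conservative rank test, which is also necessary if every column of the associated pattern matrix contains an entry that must be nonzero.

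## I. Introduction

This paper concerns the FDI problem in the formulation of Massoumnia [2], which asks for an observer that confines the effects of different faults to independent subspaces of the output space. Rapisarda, Everts and Camlibel [3] studied it for systems defined over graphs. Jia, Trentelman and Camlibel [1] then treated general structured systems in the sense of [4]. Their main theorem guarantees solvability for all members of such a system. It has an algebraic form [1, Theorem 6] and a graph-theoretic form [1, Theorem 9], and both rest on a criterion for a single system [1, Theorem 2].

The proof in [1] is the only proof of the structured theorem known to us. It starts from Massoumnia's criterion in terms of minimal conditioned invariant subspaces, which depends on the compatibility of output separable families [2]. It computes these subspaces in [1, Lemma 1], using a recursive algorithm and its termination theorem [5]. It then compares numerical and structural indices in [1, Lemma 4], and finally quotes the colorability theorem of [4].

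We show that the geometric theory can be left out altogether. No observer gain can alter the orbit of a fault direction until that orbit becomes visible at the output. If the first visible outputs are linearly independent, one gain sends every orbit to zero at the next step. These two observations give necessity and sufficiency for a single system.

The gain itself is classical. It is the dual of the decoupling feedback of Falb and Wolovich [6]. Gains of this kind belong to the theory of detection filters begun by Beard [7], and they occur, with the same rank condition, in the isolation filters of Liu and Si [8] and Keller [9]. We claim no novelty for that calculation. The simplification lies in using it to check the definition of solvability directly. The passage to pattern matrices is a condensed form of arguments in [1] and [4].

The paper makes two contributions:

1. We give a short, self-contained proof of Theorems 2, 5, 6 and 9 of [1], under their original hypotheses.
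2. For structured systems with finite indices, we give a strictly weaker sufficient condition. It is also necessary if each column of the pattern matrix of [1] contains the symbol $\ast$. The first contribution does not depend on this one.

Section II collects the definitions. Sections III, IV and V contain the proofs for a single system, for the algebraic conditions and for the graph-theoretic condition. Section VI presents the weaker condition, and Section VII concludes.

## II. Preliminaries and problem statement

We write $M_i$ for the $i$th column of a matrix or pattern matrix $M$.

### A. The FDI problem for LTI systems

Let $(A,L,C)$ denote the linear time-invariant (LTI) system

$$\dot x=Ax+Lf,\qquad y=Cx,$$

with state $x\in\mathbb R^n$, fault $f\in\mathbb R^q$ and output $y\in\mathbb R^p$. For a gain $G\in\mathbb R^{n\times p}$, let $\mathcal V_i$ be the smallest $(A+GC)$-invariant subspace containing $L_i$. Thus

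$$C\mathcal V_i=\operatorname{span}\{C(A+GC)^kL_i : k\ge 0\}. \tag{1}$$

As in [1], the FDI problem for $(A,L,C)$ is *solvable* if, for some $G$, the subspaces $C\mathcal V_1,\dots,C\mathcal V_q$ are *independent*, meaning that each is nonzero and their sum is direct. Stability of $A+GC$ is not required.

The *index* $d_i$ is the least integer $d\ge1$ with $CA^{d-1}L_i\ne0$. We put $d_i=\infty$ if there is no such integer. When all indices are finite, we define

$$R:=\begin{bmatrix}CA^{d_1-1}L_1&\cdots&CA^{d_q-1}L_q\end{bmatrix}.$$

### B. Linear structured systems and problem formulation

A *pattern matrix* $\mathcal M$ has entries in $\{0,\ast,?\}$. Its *pattern class* $\mathcal P(\mathcal M)$ consists of the real matrices of the same size that are zero wherever $\mathcal M$ has $0$ and nonzero wherever $\mathcal M$ has $\ast$. We say that $\mathcal M$ has *full column rank* if every matrix in $\mathcal P(\mathcal M)$ does.

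Pattern matrices are added and multiplied by the usual formulas, with the tables

$$
\begin{array}{c|ccc}+&0&\ast&?\\\hline 0&0&\ast&?\\ \ast&\ast&?&?\\ ?&?&?&?\end{array}
\qquad\qquad
\begin{array}{c|ccc}\cdot&0&\ast&?\\\hline 0&0&0&0\\ \ast&0&\ast&?\\ ?&0&?&?\end{array}
$$

The zero pattern is denoted by $\mathcal O$. The zeroth power of a square pattern is the diagonal pattern $\mathcal I$ with diagonal entries $\ast$.

A *structured system* $(\mathcal A,\mathcal L,\mathcal C)$ is given by pattern matrices of sizes $n\times n$, $n\times q$ and $p\times n$. Its *members* are the systems $(A,L,C)\in\mathcal P(\mathcal A)\times\mathcal P(\mathcal L)\times\mathcal P(\mathcal C)$. Its FDI problem is *solvable* if that of each member is, where the gain may depend on the member.

The *index* $\eta_i$ is the least integer $\eta\ge1$ with $\mathcal C\mathcal A^{\eta-1}\mathcal L_i\ne\mathcal O$, or $\infty$ if there is none. When all these indices are finite, we define

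$$\mathcal R:=\begin{bmatrix}\mathcal C\mathcal A^{\eta_1-1}\mathcal L_1&\cdots&\mathcal C\mathcal A^{\eta_q-1}\mathcal L_q\end{bmatrix}.$$

**Problem 1.** Derive the solvability conditions of [1] from these definitions alone.

## III. The solvability criterion for $(A,L,C)$

We begin with a single system.

**Theorem 1** ([1, Theorem 2]). *The FDI problem for $(A,L,C)$ is solvable if and only if all $d_i$ are finite and $R$ has full column rank.*

*Proof.* For every $G$, the matrices $A+GC$ and $A$ agree on $\ker C$. Since $A^kL_i\in\ker C$ for $k<d_i-1$, induction on $k$ gives

$$(A+GC)^kL_i=A^kL_i\qquad\text{for }0\le k<d_i. \tag{2}$$

Suppose that $G$ solves the problem. Each $d_i$ is finite, since otherwise (1) and (2) give $C\mathcal V_i=\{0\}$. By the same equations, $R_i$ is a nonzero vector in $C\mathcal V_i$. Hence $R_1,\dots,R_q$ are linearly independent.

Conversely, suppose that all $d_i$ are finite and $R_1,\dots,R_q$ are linearly independent. Then we can choose $G$ such that $GR_i=-A^{d_i}L_i$ for all $i$. By (2),

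$$(A+GC)^{d_i}L_i=(A+GC)A^{d_i-1}L_i=A^{d_i}L_i+GR_i=0 .$$

So $C(A+GC)^kL_i$ equals $R_i$ for $k=d_i-1$ and vanishes for every other $k$. Thus $C\mathcal V_i=\operatorname{im}R_i$, and these subspaces are independent. ∎

## IV. The algebraic conditions for $(\mathcal A,\mathcal L,\mathcal C)$

We now apply Theorem 1 to the members of a structured system. By inspection of the tables, if two real numbers are allowed by two symbols, then their sum and product are allowed by the sum and product of those symbols. Every member therefore satisfies

$$CA^kL_i\in\mathcal P(\mathcal C\mathcal A^k\mathcal L_i)\qquad\text{for all }k\ge0. \tag{3}$$

**Theorem 2** ([1, Theorems 5 and 6]). *Let $(\mathcal A,\mathcal L,\mathcal C)$ be a structured system.*

*(i) If its FDI problem is solvable, then all $\eta_i$ are finite.*

*(ii) If all $\eta_i$ are finite and $\mathcal R$ has full column rank, then its FDI problem is solvable.*

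*Proof.* Take any member. By (3) we have $d_i\ge\eta_i$, so (i) follows from Theorem 1. For (ii), the matrix

$$\widehat R:=\begin{bmatrix}CA^{\eta_1-1}L_1&\cdots&CA^{\eta_q-1}L_q\end{bmatrix} \tag{4}$$

lies in $\mathcal P(\mathcal R)$ by (3), and so has full column rank. In particular its columns are nonzero. Hence $d_i=\eta_i$ and $R=\widehat R$, and Theorem 1 applies. ∎

## V. The graph-theoretic condition

It remains to connect the rank condition with the color change rule of [4]. For an $r\times s$ pattern matrix $\mathcal M$, the graph $G(\mathcal M^\top)$ has nodes $1,\dots,\max(r,s)$, and an edge from $j$ to $i$ whenever $\mathcal M_{ji}\ne0$. All nodes start white. A node $j$, of either color, may color $i$ black if $i$ is its only white out-neighbor and $\mathcal M_{ji}=\ast$. The graph is *colorable* if repeated use of this rule makes $1,\dots,s$ black.

**Theorem 3** ([1, Theorem 9]). *If all $\eta_i$ are finite and $G(\mathcal R^\top)$ is colorable, then the FDI problem for $(\mathcal A,\mathcal L,\mathcal C)$ is solvable.*

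*Proof.* Let $M\in\mathcal P(\mathcal R)$ and $Mz=0$. We show by induction along the coloring that $z_i=0$ for each black node $i$. When $j$ colors $i$, all other out-neighbors of $j$ are already black. Row $j$ of $Mz=0$ then reads $M_{ji}z_i=0$ with $M_{ji}\neq0$, so $z_i=0$. Colorability thus gives $z=0$, and Theorem 2(ii) applies. ∎

This completes the proof of all four theorems of [1].

**Remark 4.** The argument above is the usual zero forcing argument. It shows that any $\mathcal M$ with colorable $G(\mathcal M^\top)$ has full column rank, which is one half of [4, Theorem 11].

The other half was not needed, but it is also short. Suppose that the coloring stops with a nonempty set $W\subseteq\{1,\dots,s\}$ of white nodes. In each row that has $m\ge1$ symbols other than $0$ in the columns $W$, give these entries the values $1,\dots,1,1-m$. This is allowed, because for $m=1$ the symbol must be $?$. Any completion to a matrix in $\mathcal P(\mathcal M)$ annihilates the indicator vector of $W$. In particular, Theorems 2(ii) and 3 have equivalent hypotheses.

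## VI. A less conservative condition

The proof of Theorem 2 uses the rank only of the matrices (4), and these need not fill $\mathcal P(\mathcal R)$. In this section we test exactly these matrices. Distances to the outputs were used for FDI in [3], and the row scaling below appears in the proof of [10, Theorem 4]. A related rank problem for network transfer matrices is solved in [11].

Assume that all $\eta_i$ are finite. Form the graph on the nodes $f_i$, $x_k$, $y_j$ with edges

- $f_i\to x_k$ if $\mathcal L_{ki}\ne0$,
- $x_l\to x_k$ if $\mathcal A_{kl}\ne0$,
- $x_k\to y_j$ if $\mathcal C_{jk}\ne0$.

Let $\delta(u)$ be the distance from the node $u$ to the set of output nodes. The tables show that $(\mathcal C\mathcal A^k\mathcal L)_{ji}\neq0$ exactly when some walk from $f_i$ to $y_j$ has $k+2$ edges. Hence $\delta(f_i)=\eta_i+1$.

Call an edge $u\to w$ *tight* if $\delta(u)=\delta(w)+1<\infty$. Every edge into an output node is tight. A bar over $\mathcal A$, $\mathcal L$, $A$ or $L$ means that the entries of the non-tight edges are replaced by $0$. Define

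$$\mathcal N:=\begin{bmatrix}\bar{\mathcal A}+\mathcal I&\bar{\mathcal L}\\ \mathcal C&\mathcal O\end{bmatrix}.$$

**Theorem 5.** *Suppose that all $\eta_i$ are finite.*

*(i) If $\mathcal R$ has full column rank, then so does $\mathcal N$.*

*(ii) If $\mathcal N$ has full column rank, then the FDI problem for $(\mathcal A,\mathcal L,\mathcal C)$ is solvable.*

*(iii) If every column of $\mathcal R$ contains a $\ast$, then the converse of (ii) holds.*

*Proof.* We first show that $\mathcal N$ has full column rank if and only if $\widehat R$ has full column rank for every member.

Take a member. The tight edges form no cycle, so $\bar A$ is nilpotent and $\bar{\mathcal A}$ has zero diagonal. Since $\delta$ drops by at most one along an edge, a walk from $f_i$ to an output has $\delta(f_i)$ edges exactly when all its edges are tight. Expanding matrix products as sums over walks, we obtain

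$$\widehat R=\sum_{k\ge0}C\bar A^k\bar L=C(I-\bar A)^{-1}\bar L .$$

The kernel of

$$N:=\begin{bmatrix}\bar A-I&\bar L\\ C&0\end{bmatrix}\in\mathcal P(\mathcal N)$$

thus consists of the pairs $\big((I-\bar A)^{-1}\bar Lz,\;z\big)$ with $\widehat Rz=0$. So $N$ has full column rank exactly when $\widehat R$ does.

Moreover, every matrix in $\mathcal P(\mathcal N)$ has the same rank as such an $N$. Indeed, its first $n$ diagonal entries are nonzero, and scaling the first $n$ rows makes them $-1$. The result is the matrix $N$ of a member, obtained by giving all non-tight edges the value $1$. This proves the equivalence.

Statement (i) now follows from $\widehat R\in\mathcal P(\mathcal R)$, and (ii) follows as in the proof of Theorem 2. Under the hypothesis of (iii), $\widehat R$ has no zero column, so $R=\widehat R$ for every member. The necessity part of Theorem 1 then gives (iii). ∎

By Remark 4, the rank condition on $\mathcal N$ is equivalent to colorability of $G(\mathcal N^\top)$. The following example shows that it is strictly weaker than the condition on $\mathcal R$.

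**Example 1.** The system of [1, Example 2] has $\mathcal A=\mathcal O$ and

$$\mathcal L=\begin{bmatrix}\ast&\ast\\0&\ast\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}\ast&\ast\\\ast&0\end{bmatrix}.$$

All edges are tight, and

$$\mathcal R=\begin{bmatrix}\ast&?\\\ast&\ast\end{bmatrix},\qquad
\mathcal N=\begin{bmatrix}\ast&0&\ast&\ast\\0&\ast&0&\ast\\\ast&\ast&0&0\\\ast&0&0&0\end{bmatrix}.$$

The class $\mathcal P(\mathcal R)$ contains the all-ones matrix, so Theorem 2 is inconclusive. In $G(\mathcal N^\top)$, however, node $4$ colors $1$, node $3$ colors $2$, node $2$ colors $4$, and node $1$ colors $3$. By Theorem 5, the FDI problem is solvable.

## VII. Conclusion

We have derived the solvability conditions of [1] from the identity (2) and one classical choice of gain, without conditioned invariant subspaces. We have also obtained a colorability test that decides solvability when all indices are finite and every column of $\mathcal R$ contains a $\ast$. If some column contains no $\ast$, the index $d_i$ can vary among the members, and we give no necessary and sufficient pattern test for that case. Stability of the observer is not addressed here, as it is not in [1].

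## References

[1] J. Jia, H. L. Trentelman, and M. K. Camlibel, "Fault detection and isolation for linear structured systems," arXiv:2003.01502, 2020.

[2] M. A. Massoumnia, "A geometric approach to the synthesis of failure detection filters," *IEEE Transactions on Automatic Control*, vol. 31, no. 9, pp. 839–846, 1986.

[3] P. Rapisarda, A. R. F. Everts, and M. K. Camlibel, "Fault detection and isolation for systems defined over graphs," in *Proc. IEEE Conference on Decision and Control*, 2015, pp. 3816–3821.

[4] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353, 2019.

[5] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[6] P. L. Falb and W. A. Wolovich, "Decoupling in the design and synthesis of multivariable control systems," *IEEE Transactions on Automatic Control*, vol. 12, no. 6, pp. 651–659, 1967.

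[7] R. V. Beard, "Failure accommodation in linear systems through self-reorganization," Ph.D. dissertation, Massachusetts Institute of Technology, 1971.

[8] B. Liu and J. Si, "Fault isolation filter design for linear time-invariant systems," *IEEE Transactions on Automatic Control*, vol. 42, no. 5, pp. 704–707, 1997.

[9] J.-Y. Keller, "Fault isolation filter design for linear stochastic systems," *Automatica*, vol. 35, no. 10, pp. 1701–1706, 1999.

[10] B. M. Shali, H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Properties of pattern matrices with applications to structured systems," arXiv:2011.12158, 2020.

[11] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," arXiv:1807.09141, 2018.
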